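\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=red]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\mathbb{P}}{\to}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Censored and extreme losses: an elementary proof of functional convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

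\begin{abstract}
This paper gives a short proof of the functional central limit theorem of Bladt and {\O}hlenschl{\ae}ger for the Extreme Nelson--Aalen and Extreme Kaplan--Meier estimators. We write the Nelson--Aalen error as an ordinary integral of increments of a single sum of independent, bounded martingales. The random threshold and the random risk set appear only in the endpoints of these increments, so consistency is all that is required of them. The probabilistic input reduces to Lindeberg's theorem and Doob's maximal inequality. The proof allows ties and any asymptotic censoring proportion in $(0,1)$, and it uses only part of the original hypotheses.
\end{abstract}

\section{Introduction}

Large insurance claims tend to be settled slowly, so many of the observations that matter most for the tail of a loss distribution are known only through a lower bound. Extreme value statistics for such right-censored data were developed by \citet{EFG}, among others. \citet{BR} proposed to apply the product-limit construction to the $k$ largest observations, each divided by the next largest one. This gives the Extreme Kaplan--Meier (EKM) estimator, whose cumulative hazard is the Extreme Nelson--Aalen (ENA) estimator. The main result of \citet[Theorem~6]{BO} is that both estimators have Gaussian process limits at rate $\sqrt k$ on bounded intervals. Their goodness-of-fit statistics and their rules for choosing $k$ are built on it.

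The purpose of this paper is to prove that theorem by elementary means. The original proof obtains the joint limit of two tail empirical processes from a bracketing central limit theorem. It adjoins the quantile process by Vervaat's lemma, passes to the random threshold by the delta method, and then applies the functional delta method to the hazard map and to the product integral. A final calculation shows that the covariance is that of one time-changed Brownian motion.

We obtain this Brownian motion directly, from two observations. First, the Pareto cumulative hazard of an interval $(r,rt]$ does not depend on $r$, so the fluctuations of the threshold never have to be computed. Second, the reciprocal of the number at risk is an integral of indicators of half-lines that start at order statistics. Together they give, for the ENA estimator $\Lambda_{k,n}$ and its target $\Lambda^\circ$,
\begin{align}\label{eq:key}
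\sqrt k\big(\Lambda_{k,n}(t)-\Lambda^\circ(t)\big)=\int_0^K\big\{\M_n(r_nt)-\M_n(r_nt\wedge Q_n(y))\big\}\dd y+o(1).
\end{align}
Here $K$ is a constant, $\M_n$ is a normalized sum of independent and identically distributed (i.i.d.) bounded martingales, and $r_n$ and $Q_n(y)$ are rescaled order statistics. Nothing has been linearized: the remainder is pure bias. Since the order statistics converge in probability to constants, the theorem follows from the convergence of $\M_n$, which we prove in full.

Related limit theorems have been derived by empirical process methods. \citet{MNS} give a weighted Gaussian approximation of a Nelson--Aalen tail process under weak censoring and a second-order condition. \citet{Bladt} treats multivariate tails with continuous margins and estimated standardizations. \citet{Necir} extends the multivariate theory to unbounded cones, starting from a limit on compacts that is proved with Vapnik--Chervonenkis entropy bounds. These weighted and multivariate results go beyond the theorem considered here, and we do not reprove them. For heteroscedastic extremes, \citet{BH} use a martingale representation to obtain consistency rates.

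Several of our ingredients are classical. The summands of $\M_n$ are the counting process martingales of \citet{Aalen} and \citet{Gill}. That theory normally continues with stochastic integrals of predictable processes and the central limit theorem of \citet{Rebolledo}, and \eqref{eq:key} makes both unnecessary. The idea of deducing tightness of martingales from their finite-dimensional limits is found in \citet{Brown}, \citet{Loynes} and \citet{Aldous}. The comparison of a product-limit estimator with the exponential of its cumulative hazard goes back to \citet{BC}. Our contribution is the representation \eqref{eq:key} and the short proof that it allows.

Section~\ref{sec:setting} fixes the notation and the hypotheses. Section~\ref{sec:tail} treats the bias, the process $\M_n$ and the order statistics. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:app} applies the same proof under a bias condition on the losses alone.

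\section{Setting}\label{sec:setting}

The losses $X_1,\dots,X_n$ and the censoring variables $Y_1,\dots,Y_n$ form two independent i.i.d.\ samples, with distribution functions $F_X$ and $F_Y$. The data are $Z_i=X_i\wedge Y_i$ and $\delta_i=I(X_i\le Y_i)$. We write $F_Z$ for the distribution function of $Z_1$ and $Z_{1,n}\le\dots\le Z_{n,n}$ for the order statistics. The tails $1-F_X$ and $1-F_Y$ are regularly varying with indices $-1/\gamma_X$ and $-1/\gamma_Y$, where $\gamma_X,\gamma_Y>0$. They need not be continuous. Put
\begin{gather*}
p=\frac{\gamma_Y}{\gamma_X+\gamma_Y},\qquad \gamma=p\gamma_X,\qquad T(s)=s^{-1/\gamma},\\
\Lambda^\circ(s)=\frac{\log s}{\gamma_X},\qquad F^\circ(s)=1-e^{-\Lambda^\circ(s)}=1-s^{-1/\gamma_X}.
\end{gather*}

Let $k=k_n\to\infty$ with $k/n\to0$, and set
\[
u_n=F_Z^{\leftarrow}(1-k/n),\qquad \zeta_i=Z_i/u_n,\qquad \pi_n=\pr(\zeta_1>1),\qquad T_n(s)=\pr(\zeta_1>s)/\pi_n .
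\]
By regular variation, $T_n\to T$ locally uniformly on $(0,\infty)$. The definition of $u_n$ gives $1\le k/(n\pi_n)\le T_n(s)$ for every $s\in(0,1)$, and therefore
\begin{align}\label{eq:pi}
n\pi_n/k\to1 .
\end{align}

\begin{condition}\label{cond}
There is an $a\in(0,1)$ such that the functions
\[
G_n(s)=\pr(a<\zeta_1\le s,\ \delta_1=1)/\pi_n,\qquad G(s)=p\big(T(a)-T(s)\big)
\]
satisfy, for every $c>1$,
\[
\sqrt k\sup_{a\le s\le c}\big(|T_n(s)-T(s)|+|G_n(s)-G(s)|\big)\to0 .
\]
\end{condition}

For comparison, Theorem~6 of \citet{BO} assumes that $\sqrt k\sup_{s\ge s_0}|T_n(s)-T(s)|\to0$ for some $s_0\in(0,1)$, that
\[
\sqrt k\,\big|\pr(s<\zeta_1\le t,\ \delta_1=1)/\pi_n-p(T(s)-T(t))\big|\to0
\]
uniformly over $s\le t$ in compact subsets of $(0,\infty)$, and that $\sqrt k\,(\pr(\delta_1=1\mid \zeta_1>1)-p)\to0$. The first two assumptions imply Condition~\ref{cond} with $a=s_0$, and we do not use the third.

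\begin{definition}[ENA and EKM estimators]
Let $r_n=Z_{n-k,n}/u_n$ and $R_n(s)=k^{-1}\sum_{i=1}^nI(\zeta_i\ge s)$. For $t\ge1$,
\[
\Lambda_{k,n}(t)=\sum_{i:\,r_n<\zeta_i\le r_nt}\frac{\delta_i}{kR_n(\zeta_i)},\qquad
\F_{k,n}(t)=1-\prod_{1<s\le t}\big(1-\Delta\Lambda_{k,n}(s)\big),
\]
where $\Delta f(s)=f(s)-f(s-)$.
\end{definition}

The level $u_n$ cancels in these expressions. They are the hazard integral and the product integral of \citet{BO}, written out as a finite sum and a finite product.

Throughout, $\int_s^t$ means $\int_{(s,t]}$, and weak convergence of processes on a compact interval refers to the supremum norm. Besides the continuous mapping theorem and Slutsky's lemma, we use three textbook facts.
\begin{itemize}
\item[(L)] \emph{Lindeberg's theorem} \citep[Proposition~2.27]{vdV}. Suppose that each row of an array consists of independent centred random vectors, bounded in norm by constants $\varepsilon_n\to0$. If the covariance matrices of the row sums tend to $\Sigma$, then the row sums converge weakly to $\mathcal N(0,\Sigma)$.
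\item[(D)] \emph{Doob's inequality} \citep[Theorem~II.1.7]{RY}. A nonnegative right-continuous submartingale $S$ on $[s,t]$ satisfies $\pr(\sup S>\varepsilon)\le\E[S(t)]/\varepsilon$.
\item[(W)] \emph{The characterization of weak convergence} \citep[Theorem~18.14]{vdV}. Let the finite-dimensional distributions of processes $V_n$ with bounded paths on a compact interval converge to those of a continuous process $V$. Then $V_n\dist V$ if, for all $\varepsilon,\eta>0$, some finite partition of the interval satisfies $\limsup_n\pr(V_n\text{ oscillates by more than $\varepsilon$ on some cell})\le\eta$.
\end{itemize}

\section{Convergence of tail processes}\label{sec:tail}

In this section Condition~\ref{cond} holds and $c>1$ is fixed. We start with the bias, which is the only place where the rate in Condition~\ref{cond} is needed.

\begin{definition}[Tail cumulative hazard]
Let $A_n(t)=0$ for $t\le a$, and
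\[
A_n(t)=\int_a^t\frac{\dd G_n(s)}{T_n(s-)},\qquad t>a .
\]
\end{definition}

\begin{lemma}[Bias of the tail cumulative hazard]\label{lem:bias}
Uniformly in $t\in[a,c]$,
\[
A_n(t)=\Lambda^\circ(t/a)+o(k^{-1/2}).
\]
In particular, $A_n(c)$ is bounded and $\sup_{t\le c}\Delta A_n(t)\to0$.
\end{lemma}

\begin{proof}
Since $\dd G=T\dd\Lambda^\circ$, Condition~\ref{cond} shows that $D_n(t)=G_n(t)-\int_a^tT_n\dd\Lambda^\circ$ is $o(k^{-1/2})$, uniformly on $[a,c]$. Integration by parts gives
\[
A_n(t)-\Lambda^\circ(t/a)=\int_a^t\frac{\dd D_n(s)}{T_n(s-)}=\frac{D_n(t)}{T_n(t)}-\int_a^tD_n\dd(1/T_n).
\]
As $1/T_n$ is nondecreasing, the right-hand side is at most $2\sup_{[a,c]}|D_n|/T_n(c)$ in absolute value, and $T_n(c)\to T(c)>0$.
\end{proof}

All the randomness in the limit comes from the following process.

\begin{definition}[Tail martingale]
For $t\in[a,c]$, let
\[
m_{n,i}(t)=\delta_iI(a<\zeta_i\le t)-A_n(t\wedge\zeta_i),\qquad \M_n(t)=\frac1{\sqrt k}\sum_{i=1}^nm_{n,i}(t).
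\]
\end{definition}

\begin{theorem}[Weak convergence of the tail martingale]\label{thm:M}
On $[a,c]$ we have $\M_n\dist\W\circ G$, where $\W$ is a standard Brownian motion.
\end{theorem}

\begin{proof}
Write $m=m_{n,1}$ and $\zeta=\zeta_1$. By the definition of $A_n$, the measures $\pr(\zeta\in\dd s,\,\delta_1=1)$ and $\pr(\zeta\ge s)\dd A_n(s)$ on $(a,c]$ both equal $\pi_n\dd G_n(s)$. Moreover,
\[
A_n(t\wedge\zeta)=\int_a^tI(\zeta\ge s)\dd A_n(s),\qquad
A_n(t\wedge\zeta)^2=\int_a^tI(\zeta\ge s)\big(A_n(s)+A_n(s-)\big)\dd A_n(s).
\]
Hence $\E[m(t)]=0$, and expanding the square gives
\begin{align}\label{eq:var}
\E[m(t)^2]=\pi_n\int_a^t\big(1-2A_n(s)+A_n(s)+A_n(s-)\big)\dd G_n(s)=\pi_n\int_a^t(1-\Delta A_n)\dd G_n .
\end{align}

Let $s<t$. On $\{\zeta\le s\}$ the increment $m(t)-m(s)$ vanishes, and on $\{\zeta>s\}$ the path $m|_{[a,s]}$ is the deterministic function $-A_n|_{[a,s]}$. So, for every bounded measurable functional $\phi$,
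\[
\E\big[\phi(m|_{[a,s]})\,(m(t)-m(s))\big]=\phi(-A_n|_{[a,s]})\,\E[m(t)-m(s)]=0 .
\]
Thus $m$ is a right-continuous martingale, and so is the sum $\M_n$ of its independent copies. By \eqref{eq:pi}, \eqref{eq:var} and Lemma~\ref{lem:bias},
\[
\E[\M_n(s)\M_n(t)]=\E[\M_n(s\wedge t)^2]\to G(s\wedge t).
\]
The summands of $\M_n$ are bounded by $(1+A_n(c))/\sqrt k\to0$, so the finite-dimensional distributions converge by (L).

To control the oscillations, choose $a=t_0<\dots<t_J=c$ with $G(t_j)-G(t_{j-1})=G(c)/J$, and let $\xi\sim\mathcal N(0,G(c)/J)$. Applying (D) to the submartingale $(|\M_n(t)-\M_n(t_{j-1})|-\varepsilon)_+$, $t\in[t_{j-1},t_j]$, we get
\begin{align*}
\pr\Big(\sup_{t_{j-1}\le t\le t_j}|\M_n(t)-\M_n(t_{j-1})|>2\varepsilon\Big)
&\le\frac1\varepsilon\,\E\big[(|\M_n(t_j)-\M_n(t_{j-1})|-\varepsilon)_+\big]\\
&\to\frac1\varepsilon\,\E\big[(|\xi|-\varepsilon)_+\big]\le\frac{\E[\xi^4]}{\varepsilon^4}=\frac{3G(c)^2}{J^2\varepsilon^4}.
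\end{align*}
The expectations converge because the increments converge weakly to $\xi$ and have bounded second moments. The sum of these $J$ bounds tends to zero as $J\to\infty$, so (W) applies.
\end{proof}

Of the order statistics we need only their well-known consistency.

\begin{definition}[Tail quantile function]
For $y\ge0$, let
\[
Q_n(y)=Z_{n-\lfloor k/(y\vee1)\rfloor,n}/u_n,\qquad Q(y)=(y\vee1)^\gamma .
\]
\end{definition}

Note that $Q_n(y)\ge Q_n(1)=r_n$. With or without ties, $Z_{n-j,n}<x$ holds exactly when at most $j$ observations lie in $[x,\infty)$. Consequently,
\begin{align}\label{eq:switch}
Q_n(y)<s\quad\Longleftrightarrow\quad R_n(s)\le1/(y\vee1).
\end{align}

\begin{lemma}[Consistency of the tail quantile function]\label{lem:Q}
We have $Q_n\prob Q$ uniformly on bounded intervals. In particular, $r_n\prob1$.
\end{lemma}

\begin{proof}
For $s>0$ the variable $kR_n(s)$ is binomial, with mean $n\pi_nT_n(s-)\sim kT(s)$, so $R_n(s)\prob T(s)$ by Chebyshev's inequality. By \eqref{eq:switch}, $\pr(Q_n(y)<s)$ tends to $1$ if $s>Q(y)$ and to $0$ if $s<Q(y)$. This gives pointwise convergence, which is locally uniform because $Q_n$ is monotone and $Q$ is continuous.
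\end{proof}

\section{Pathwise convergence of ENA and EKM estimators}\label{sec:main}

We now prove Theorem~6 of \citet{BO}. We describe the limit by its covariance, and check afterwards that it agrees with the expression given there.

\begin{theorem}[Weak convergence of the ENA and EKM estimators]\label{thm:main}
Assume Condition~\ref{cond}. Then, for every $b>1$, jointly on $[1,b]$,
\[
\sqrt k(\Lambda_{k,n}-\Lambda^\circ)\dist\Z\circ T,\qquad
\sqrt k(\F_{k,n}-F^\circ)\dist(1-F^\circ)\,\Z\circ T,
\]
where $\Z$ is a continuous centred Gaussian process on $(0,1]$ with
\begin{align}\label{eq:cov}
\operatorname{Cov}(\Z(v),\Z(w))=p\,(v^{-1}\wedge w^{-1}-1).
\end{align}
In particular, $\Z\circ T$ has independent increments and is a Gaussian martingale.
\end{theorem}

\begin{proof}
Put $\LL_n=\sqrt k(\Lambda_{k,n}-\Lambda^\circ)$, $c=2b$ and $K=c^{1/\gamma}$, so that $Q(K)=c$. By Lemma~\ref{lem:Q}, the event $\{a\le r_n,\ r_nb\le c\wedge Q_n(K)\}$ has probability tending to one, and we work on it. All remainders below are uniform in $t\in[1,b]$.

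\emph{The representation.} If $r_n<s\le Q_n(K)$, then \eqref{eq:switch} shows that $1/K<R_n(s)\le1$ and that $\{y:Q_n(y)<s\}=[0,1/R_n(s)]$. If $s\le r_n$, this set is empty. Therefore
\begin{align}\label{eq:layer}
\frac{I(s>r_n)}{R_n(s)}=\int_0^KI(Q_n(y)<s)\dd y,\qquad a<s\le r_nb .
\end{align}
Integrate both sides over $(a,r_nt]$ with respect to the finite signed measure $\dd\M_n$. This measure consists of masses $\delta_i/\sqrt k$ at the points $\zeta_i$, minus $\sqrt k\,R_n\dd A_n$. By Fubini's theorem we obtain the exact identity
\[
\sqrt k\big(\Lambda_{k,n}(t)-A_n(r_nt)+A_n(r_n)\big)=\int_0^K\big\{\M_n(r_nt)-\M_n(r_nt\wedge Q_n(y))\big\}\dd y .
\]
By Lemma~\ref{lem:bias},
\[
A_n(r_nt)-A_n(r_n)=\Lambda^\circ(r_nt/a)-\Lambda^\circ(r_n/a)+o(k^{-1/2})=\Lambda^\circ(t)+o(k^{-1/2}),
\]
and \eqref{eq:key} follows.

\emph{The ENA estimator.} For a c\`adl\`ag function $f$ on $[a,c]$, let
\[
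\Phi f(t)=\int_0^K\big\{f(t)-f(t\wedge Q(y))\big\}\dd y,\qquad
\omega(f,h)=\sup_{|s-s'|\le h}|f(s)-f(s')| .
\]
Replacing $r_n$ by $1$ and $Q_n$ by $Q$ in \eqref{eq:key} moves each argument of $\M_n$ by at most $h_n=b\sup_{[0,K]}|Q_n-Q|$. Hence
\[
\sup_{[1,b]}|\LL_n-\Phi\M_n|\le2K\,\omega(\M_n,h_n)+o(1).
\]
The right-hand side is $o_\pr(1)$. Indeed, $h_n\prob0$ by Lemma~\ref{lem:Q}, while for fixed $h$ Theorem~\ref{thm:M} gives $\omega(\M_n,h)\dist\omega(\W\circ G,h)$, which vanishes as $h\downarrow0$. The map $\Phi$ is linear with norm at most $2K$, so $\LL_n\dist\Phi(\W\circ G)$.

This limit is continuous, centred and Gaussian. The covariance of the increments of $\W\circ G$ over two intervals is the $\dd G$-measure of their intersection. By Fubini's theorem, the covariance of the limit at $s$ and $t$ is thus
\[
\int_1^{s\wedge t}\Big(\int_0^KI(Q(y)<x)\dd y\Big)^2\dd G(x)=\int_1^{s\wedge t}\frac{-p\dd T(x)}{T(x)^2}=p\Big(\frac1{T(s\wedge t)}-1\Big),
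\]
which is the covariance of $\Z\circ T$.

\emph{The EKM estimator.} The jumps $x_1,x_2,\dots$ of $\Lambda_{k,n}$ on $(1,t]$ lie in $[0,1]$, so
\[
\big|1-\F_{k,n}(t)-e^{-\Lambda_{k,n}(t)}\big|=\Big|\prod_j(1-x_j)-\prod_je^{-x_j}\Big|\le\sum_jx_j^2\le\frac{\Lambda_{k,n}(b)}{\sqrt k}\sup_{(1,b]}\Delta\LL_n .
\]
Since $\LL_n$ has a continuous weak limit, its largest jump is $o_\pr(1)$ and $\Lambda_{k,n}(b)=O_\pr(1)$. Taylor's formula for the exponential now gives
\[
\sqrt k(\F_{k,n}-F^\circ)=\sqrt k\,e^{-\Lambda^\circ}\big(1-e^{-\LL_n/\sqrt k}\big)+o_\pr(1)=(1-F^\circ)\,\LL_n+o_\pr(1).
\]
This proves the second convergence, jointly with the first.
\end{proof}

\begin{lemma}[Agreement with the original form of the limit]
Let $\W$ and $\W^\perp$ be independent standard Brownian motions, with bridges $\B(v)=\W(v)-v\W(1)$ and $\B^\perp(v)=\W^\perp(v)-v\W^\perp(1)$. Then $\Z$ has the same law as
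\[
\frac{p\,\B(v)+\sqrt{p(1-p)}\,\B^\perp(v)}{v}-\sqrt{p(1-p)}\int_v^1\frac{\W^\perp(u)}{u^2}\dd u,\qquad 0<v\le1 .
\]
\end{lemma}

\begin{proof}
By integration by parts, this continuous centred Gaussian process equals
\[
p\,\frac{\B(v)}v-\sqrt{p(1-p)}\int_v^1\frac{\dd\W^\perp(u)}u .
\]
The processes $\B(v)/v$ and $\int_v^1u^{-1}\dd\W^\perp(u)$ are independent, and each has covariance $v^{-1}\wedge w^{-1}-1$. As $p^2+p(1-p)=p$, we recover \eqref{eq:cov}.
\end{proof}

\section{An application}\label{sec:app}

Condition~\ref{cond} restricts $k$ through the tails of both $F_X$ and $F_Y$. The proof shows that a rate for the losses alone is enough. Bias conditions of this kind also appear in \citet{Bladt} and \citet{Necir}.

\begin{corollary}[No rate for the censoring distribution]
Let $F_X$ be continuous. Suppose that, for some $a\in(0,1)$ and every $c>1$,
\[
\sqrt k\sup_{a\le s\le c}\Big|\frac{1-F_X(u_ns)}{1-F_X(u_n)}-s^{-1/\gamma_X}\Big|\to0 .
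\]
Then the conclusion of Theorem~\ref{thm:main} holds without Condition~\ref{cond}. In particular, for exact Pareto losses it holds whenever $k\to\infty$ and $k/n\to0$.
\end{corollary}

\begin{proof}
Condition~\ref{cond} was used only to obtain Lemma~\ref{lem:bias} and the convergence $G_n\to G$. By independence, $\pr(Z_1\in\dd x,\,\delta_1=1)=\pr(Y_1\ge x)\dd F_X(x)$ and $\pr(Z_1\ge x)=\pr(Y_1\ge x)(1-F_X(x))$. Hence
\[
A_n(t)=\log\frac{1-F_X(u_na)}{1-F_X(u_nt)},\qquad t\ge a,
\]
and the hypothesis gives the conclusion of Lemma~\ref{lem:bias}. Since $T_n\to T$ locally uniformly, it follows that $G_n(t)=\int_a^tT_n(s-)\dd A_n(s)\to\int_a^tT\dd\Lambda^\circ=G(t)$.
\end{proof}

\section{Conclusion}

We have derived the functional limits of the ENA and EKM estimators on bounded intervals from one sum of independent martingales. Scale invariance of the Pareto hazard removes the threshold from the centring, and identity \eqref{eq:layer} moves both the threshold and the risk set into the arguments of that sum. As a result, the proof needs no entropy bound, no limit law for the quantile process, no Hadamard derivative and no martingale central limit theorem.

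\end{document}
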